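# Partial Optimality by Probing Is Not Dominated by Any Small Cost-Independent LP or SDP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhovtsov and Hlaváč showed that Kovtun's partial optimality methods cannot tighten the standard linear programming (LP) relaxation. The same is now known for many other methods. We prove that no theorem of this kind holds for roof duality with probing. This remains true if the standard LP is replaced by any polynomial-size linear or semidefinite (SDP) relaxation whose feasible set does not depend on the costs.

We construct two-label energies on the complete graph with $N$ nodes, with unary and pairwise coefficients in $[-1,1]$. Two passes of probing, in any order and keeping all derived implications, solve each of them completely. On this family, every cost-independent LP of size $2^{o(N)}$ has an unbounded additive gap. Every cost-independent SDP of size $2^{o(N^{1/3})}$ has an additive gap of at least $1/8-o(1)$, and the constant $1/8$ is sharp for the family. The main tool is a lower bound on semidefinite factorizations, for which we give a self-contained proof. Analogous bounds hold for dead-end elimination of pairs and, with larger weights and smaller exponents, for probing on two-layer grids.

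**Keywords:** energy minimization, partial optimality, persistency, roof dual, probing, LP relaxation, semidefinite relaxation, extension complexity.

## 1 Introduction

### 1.1 Energy Minimization

We study the minimization of a two-label energy on a graph $(\mathcal V,\mathcal E)$,
$$f(x)=f_0+\sum_{s\in\mathcal V}f_sx_s+\sum_{st\in\mathcal E}f_{st}x_sx_t,\qquad x\in\{0,1\}^{\mathcal V}.$$
The vector $x$ is a *labeling*. We write $[n]=\{1,\dots,n\}$.

### 1.2 Relaxations

Let $\phi(x)$ be the vector with coordinates $x_s$ and $x_sx_t$. Replacing these coordinates by real numbers $\mu_s$ and $\mu_{st}$ turns the energy into an affine function $f(\mu)$. The standard LP relaxation minimizes it over the *local polytope* $\Lambda$:
$$0\le\mu_s\le1,\qquad \max(0,\mu_s+\mu_t-1)\le\mu_{st}\le\min(\mu_s,\mu_t).$$
The four slacks on an edge are the weights of its four label pairs. All vertices of $\Lambda$ are half-integral [13].

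**Definition 1.** A *relaxation* is a convex set $R\subseteq\Lambda$ containing $\phi(x)$ for every labeling $x$.

- It has *LP size* $r$ if it is an affine image of a polyhedron with $r$ inequalities.
- It has *SDP size* $r$ if it is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices.
- Its *gap* on $f$ is $\min_x f(x)-\inf_{\mu\in R}f(\mu)$.

The set $R$ may depend on the graph in any way, but not on the costs. The condition $R\subseteq\Lambda$ can always be met by adding the inequalities of $\Lambda$. The definition covers the cycle relaxation and the levels of the Sherali–Adams and Lasserre hierarchies.

### 1.3 Partial Optimality

A partial optimality method finds constraints that all minimizers satisfy. The basic example is *roof duality* [8]: if $\mu_s=i\in\{0,1\}$ in every optimal solution over $\Lambda$, then $x_s=i$ in every minimizer. Such nodes are found by a maximum flow computation.

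Say that a relaxation *dominates* a method if its optimal solutions always respect the labels that the method fixes. The method may then simplify the relaxation, but it cannot improve the bound.

Shekhovtsov and Hlaváč [18] introduced LP-autarkies and used them to prove that the standard LP dominates Kovtun's auxiliary submodular problems [10]. Shekhovtsov [16] brought simple dead-end elimination, multi-label roof duality and iterative pruning into the same framework. He then extended it to higher-order energies and tighter relaxations [17]. These results suggest that every efficient partial optimality method might be dominated by some tractable relaxation.

*Probing* [2, 15], known in computer vision as QPBO-P, is the natural test of this idea. It applies roof duality under the assumption that one node has a given label, and records the consequences. It can tighten $\Lambda$. Since it conditions on only one node at a time, one might expect a low level of some hierarchy to dominate it.

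### 1.4 Main Result

**Theorem 1.** *For every $n\ge4$ there is a family $\mathcal F_n$ of two-label energies on the complete graph with $N=2n+1$ nodes with the following properties. The coefficients $f_s,f_{st}$ lie in $[-1,1]$ and are multiples of $\varepsilon=1/(3n^3)$.*

*(a) Two passes of probing (Algorithm 1), in any order, fix all nodes of every $f\in\mathcal F_n$.*

*(b) For every $\eta\in[0,1/8)$ there is $c>0$ such that, for large $n$, every relaxation of SDP size at most $2^{cN^{1/3}}$ has gap greater than $\eta$ on some $f\in\mathcal F_n$.*

*(c) For every $\gamma\ge0$ there is $c>0$ such that, for large $n$, every relaxation of LP size at most $2^{cN}$ has gap greater than $\gamma$ on some $f\in\mathcal F_n$.*

*(d) Some relaxation of SDP size $O(N^2)$ has gap at most $1/8+\varepsilon$ on every $f\in\mathcal F_n$.*

A point of $\Lambda$ with integral node values equals $\phi(x)$ for some $x$. By (a), a relaxation that dominates probing therefore has gap zero on $\mathcal F_n$, and (b) and (c) bound its size from below. No complexity assumption is used. The bound in (c) is optimal up to the constant $c$, since the convex hull of all labelings has LP size $2^N$.

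### 1.5 Related Lower Bounds

The link between relaxations and matrix factorizations is due to Yannakakis [20]; see [5, 7] for the semidefinite case. Given our construction, part (c) follows from the unique disjointness bound of [3].

For semidefinite programs, the closest work is by Lee, Raghavendra and Steurer [11]. They proved that an exact description of the convex hull of all labelings needs SDP size $2^{\Omega(N^{c})}$, with a constant $c<1/5$. We need a bound for energies that probing can solve, and their hard energies are not known to be of this kind.

Our family is built on the inequality $(\sum_s x_s-1)(\sum_s x_s-2)\ge0$. Its sum-of-squares degree was bounded in [9], and its approximate degree in [12]. Combined with these, the general theorem of [11] gives a superpolynomial size bound. We prove the bound $2^{\Omega(N^{1/3})}$ directly, up to the sharp gap.

Our proof combines four known ideas:

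- conditioning that makes two disjoint sets independent [1];
- the entropy of semidefinite factors [11];
- the passage from small trace norm to low degree [14, 19];
- the polynomial obstruction of [9].

## 2 Approach by Boros, Hammer and Tavares

In this section we describe probing [2, 15] in the form we use. The algorithm maintains a set $\Phi$ of implications $(x_s=i\Rightarrow x_t=j)$. Each implication forbids one label pair, so we identify it with its contrapositive.

Let $\Lambda(\Phi)$ be the face of the local polytope of the complete graph on which all forbidden pairs have weight zero. Call $t$ *labeled $j$* by a linear program if $\mu_t=j\in\{0,1\}$ in all of its optimal solutions.

**Algorithm 1 (Probing).**

1. Minimize $f$ over $\Lambda$. Fix and remove the labeled nodes. Set $\Phi=\emptyset$.
2. In one *pass*, visit every remaining node $s$ with both labels $i$, in any order. The *probe* $x_s=i$ minimizes $f$ over $\Lambda(\Phi)\cap\{\mu_s=i\}$. For every $t\ne s$ labeled $j$, it adds $(x_s=i\Rightarrow x_t=j)$ to $\Phi$.
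3. After the passes, minimize $f$ over $\Lambda(\Phi)$ and fix the labeled nodes.

An infeasible probe adds all implications with its premise, and so excludes that premise. Implementations also merge nodes that are found to be equal or opposite. We do not need this operation.

**Statement 1.** *Every minimizer satisfies $\Phi$ at all times, and agrees with all fixed labels.*

*Proof.* Replace each forbidden pair by a large finite penalty. By half-integrality, this does not change the optimal solutions of a feasible program. Suppose that a minimizer satisfies $\Phi$ and has $x_s=i$. Then it also minimizes the penalized energy subject to $x_s=i$. By roof duality it satisfies the implications added by this probe. The same argument without the condition $x_s=i$ covers steps 1 and 3. ∎

With these penalties, every step of Algorithm 1 is a roof duality computation.

## 3 Energies Solved by Probing

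### 3.1 Construction

The variables are $u_0,\dots,u_n$ and $v_1,\dots,v_n$. Let
$$h(k)=\tfrac12(k-1)(k-2)=1-k+\tbinom k2 ,$$
which is nonnegative on integers. For $A\subseteq[n]$ with $|A|\ge4$, put $A_0=A\cup\{0\}$ and define
$$q_A=1-\sum_{j\in A_0}u_j+\sum_{j<k\in A_0}u_ju_k=h\Big(\sum_{j\in A_0}u_j\Big),$$
$$g_A=u_0+\sum_{j=1}^n(2u_j+1-v_j)+2\sum_{j,k\in A,\ j\ne k}u_jv_k .$$
The family $\mathcal F_n$ consists of the energies $f_A=q_A+\varepsilon g_A$. On $\Lambda$ we have $0\le g_A\le3n^2$, so
$$0\le\varepsilon g_A\le 1/n\le1/4. \tag{1}$$

The variable $v_k$ serves as a flag. After the first pass, assuming $v_k=1$ will leave only $u_0$ and $u_k$ free among the $u$-nodes. Roof duality can then compare these two.

Nodes with an index outside $A_0$ occur only in unary terms. Step 1 removes them, and we ignore them for the rest of this section. On the remaining nodes, define the following labelings:

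- $\xi^j$, for $j\in A$, has $u_j=v_j=1$ and all other variables $0$;
- $\xi^0$ has $u_0=1$, all other $u_j=0$, and all $v_j=1$.

The labeling $\xi^0$ is the unique minimizer, with value $\varepsilon$. Indeed, $q_A=1$ if all $u_j$ vanish. Otherwise $g_A\ge1$, with equality only at $\xi^0$.

### 3.2 Three Linear Programs

We write $\mu(u_j)$, $\mu(u_jv_k)$ and so on for the coordinates of $\mu$. A *cost edge* is an edge with a nonzero coefficient in $f_A$.

**Statement 2.**

*(i) For $j\in A_0$, the unique minimizer of $f_A$ over $\Lambda\cap\{\mu(u_j)=1\}$ is $\xi^j$. If $j\in A$ and $\mu(v_j)=0$ is also imposed, the unique minimizer is $\xi^j$ with $v_j$ reset to $0$.*

*(ii) Let $j\in A$ and impose $\mu(u_k)=0$ for all $k\in A\setminus\{j\}$. The unique minimizer is then $\xi^0$.*

*(iii) Consider a face of $\Lambda$ on which certain nodes, called forced, have prescribed labels. Suppose that no $u$-node is forced to $1$ and at least three $u$-nodes are unforced. Suppose also that the face contains a point $\bar\mu$ with value $1/2$ on all unforced nodes and value $0$ on all cost edges between them. Then every minimizer over the face has value $1/2$ on all unforced nodes.*

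*Proof.* (i) If $\mu(u_j)=1$, the linear terms of $q_A$ cancel against the products containing $u_j$. What remains is the sum of the products not containing $u_j$. For $j\in A$,
$$g_A=\text{const}+\mu(u_0)+\big(1-\mu(v_j)\big)+\sum_{k\in A\setminus\{j\}}\big(2\mu(u_k)+\mu(v_k)\big)+2\sum_{i\ne j,\ k\ne i}\mu(u_iv_k).$$
All nonconstant summands of $q_A$ and $g_A$ are nonnegative, and they vanish simultaneously only at $\xi^j$. Imposing $\mu(v_j)=0$ makes one summand constant and leaves the rest of the argument unchanged. For $j=0$ the same argument applies to the original expression for $g_A$.

(ii) Here $q_A=\nu$, where $\nu=1-\mu(u_0)-\mu(u_j)+\mu(u_0u_j)\ge0$. Since $\mu(u_0)+\mu(u_j)\ge1-\nu$,
$$f_A\ge\varepsilon+(1-\varepsilon)\nu+\varepsilon\mu(u_j)+\varepsilon\sum_{k\in A}\big(1-\mu(v_k)\big).$$
The value $\varepsilon$ is thus attained only at $\xi^0$.

(iii) Let $F\ge3$ be the number of unforced $u$-nodes, so that $q_A(\bar\mu)=1-F/2\le-1/2$. Take a vertex of the face with $o$ ones and $e$ halves among the $u$-nodes. At this vertex,
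$$q_A\ge h(o)+(o-1)e/2 .$$
The right side is nonnegative for $o\ge1$, and equals $1-e/2$ for $o=0$. So $q_A\ge q_A(\bar\mu)+1/2$ unless the vertex agrees with $\bar\mu$ on all $u$-nodes. By (1), every optimal vertex, and hence every minimizer, agrees with $\bar\mu$ on the $u$-nodes.

Given these values, an unforced $v_k$ contributes to $g_A$ at least
$$1-\mu(v_k)+2d\max\big(0,\mu(v_k)-\tfrac12\big),$$
where $d\ge F-2\ge1$ counts the unforced $u_j$ with $j\in A\setminus\{k\}$. This expression has its unique minimum at $\mu(v_k)=1/2$. The point $\bar\mu$ attains all these minima, and it also minimizes the remaining terms. ∎

### 3.3 Two Passes Suffice

**Theorem 2.** *Algorithm 1 with two passes, in any order, fixes all nodes of $f_A$.*

*Proof.* By Statement 2(iii), step 1 fixes no node with an index in $A_0$. Among the probes $u_j=1$ with $j\in A$, let $u_l=1$ come last in the first pass. Define two sets of implications:

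- $J_1$ says, for each $j\in A_0\setminus\{l\}$, that $u_j=1$ implies every other label of $\xi^j$;
- $J_2$ says that $v_l=1$ implies every other label of $\xi^0$.

We claim that, until the probe $u_l=1$,
$$\Phi\subseteq J_1\qquad\text{or}\qquad J_2\subseteq\Phi\subseteq J_1\cup J_2. \tag{2}$$
There are three kinds of probes to check.

*A probe $u_j=1$ with $j\ne l$.* The labeling $\xi^j$ satisfies $J_1\cup J_2$. By Statement 2(i), the probe adds exactly the implications of $J_1$ with premise $u_j=1$.

*The probe $v_l=1$, if $\Phi$ contains $(u_j=1\Rightarrow v_l=0)$ for all $j\in A\setminus\{l\}$.* By Statement 2(ii), it adds exactly $J_2$.

*Any other probe.* Call a node forced if it is the probed node, or if its label follows by a chain of implications in $\Phi$. By (2), the possibilities are as follows.

| Probe | Labels that can follow |
|---|---|
| $u_j=0$, $j\in A$ | none |
| $u_0=0$ | $v_l=0$ |
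| $v_l=0$ | $u_0=0$ |
| $v_k=0$, $k\ne l$ | $u_k=0$, $u_0=0$, $v_l=0$ |
| $v_k=1$, $k\ne l$ | $u_j=0$ for $j\in A\setminus\{k,l\}$ |
| $v_l=1$ | $u_j=0$ for some, but not all, $j\in A\setminus\{l\}$ |

In the last row $J_2\not\subseteq\Phi$, and therefore $\Phi\subseteq J_1$. In every row no contradiction arises, and at least three $u$-nodes are unforced.

On each edge, $J_1\cup J_2$ forbids at most one label pair. The only exception is the edge $u_0v_l$, where it forbids the two unequal pairs. On a cost edge it can forbid only $(1,1)$. The point $\bar\mu$ of Statement 2(iii) is therefore feasible, and the probe labels only the forced nodes.

The resulting implications lie in $J_1$, except those concluding $v_l=0$. These lie in $J_2$ and arise only if $J_2\subseteq\Phi$ already. This proves (2).

Now consider the probe $u_l=1$. If $\Phi\subseteq J_1$, then $\xi^l$ is feasible. Otherwise $J_2$ forces $v_l=0$, and $\xi^l$ with $v_l$ reset to $0$ is feasible. In both cases Statement 2(i) labels every $v_k$ with $k\ne l$ by $0$. After the first pass, $\Phi$ thus contains
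$$(u_j=1\Rightarrow v_k=0)\ \text{ for } j\ne k\text{ in }A,\qquad (u_k=1\Rightarrow v_k=1)\ \text{ for } k\in A\setminus\{l\}. \tag{3}$$

In the second pass, consider the probe $v_k=1$ with $k\ne l$. By (3) it forces $u_j=0$ for all $j\in A\setminus\{k\}$. The labeling $\xi^0$ is feasible by Statement 1, so it is the unique optimum by Statement 2(ii). The probe therefore adds $(v_k=1\Rightarrow u_k=0)$.

Both pairs with $u_k=1$ on the edge $u_kv_k$ are now forbidden. Hence $\mu(u_k)=0$ on $\Lambda(\Phi)$ for all $k\in A\setminus\{l\}$. By Statement 2(ii), the program of step 3 has the unique optimum $\xi^0$. ∎

## 4 Semidefinite Factorizations

In this section we prove the lower bound behind Theorem 1(b). A *factorization of order $r$* of a matrix $M$ is a representation $M(a,b)=\operatorname{tr}(P_aQ_b)$ with real positive semidefinite $r\times r$ matrices $P_a$ and $Q_b$.

### 4.1 The Matrix

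Fix $\eta\in[0,1/8)$ and put
$$\tau=1+\eta,\qquad\delta=\tau-3\sqrt{\eta\tau},\qquad w=\lceil60/\delta\rceil .$$
The condition $\eta<1/8$ is exactly what makes $\delta$ positive. Also $\delta\le1$, so $w\ge60$.

For an integer $T\ge2$, let $\ell=T^2$ and $m=T^3$, and define
$$M(a,b)=h\big(|\{i:a_i=b_i\}|\big)+\eta,\qquad a,b\in[2w]^m. \tag{4}$$
All entries lie in $[0,m^2]$. Split $[m]$ into groups $I_1,\dots,I_T$ of size $\ell$.

We use the following random experiment. Independently for each $i$, choose a uniform $w$-element set $B_i\subset[2w]$ and a uniform $b_i\in B_i$. Write $z=(B,b)$.

For $K\subseteq[m]$, say that $a$ is *planted on $K$* if $a_i=b_i$ for $i\in K$, while the other $a_i$ are chosen independently and uniformly outside $B_i$. For every $K$, the vector $a$ by itself is uniform on $[2w]^m$.

### 4.2 A Cross Term

The next statement extracts from a factorization a low-rank matrix that behaves like a square root of $M$.

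**Statement 3.** *If $M$ has a factorization of order $r$, then there are a group $I$ and a real function $p(a,z)$, defined on all pairs, with the following properties.*

*(i) As a matrix, $p$ has rank at most $r^2$, and $|p|\le m^2$.*

*(ii) If $a$ is planted on $\emptyset$, then $\mathbb E\,p\ge\tau\big(1-\frac{\ln r}{2T}\big)$.*

*(iii) If $a$ is planted on $K\subseteq I$ with $|K|=k$, then always*
$$p^2\le\big(h(k)+\eta\big)\Big(\tau-\frac kw+\frac{k(k-1)}{2w^2}\Big).$$

*Proof.* Let $a$ be planted on $\emptyset$, so that $a$ and $b$ are independent given $B$. For $t=0,\dots,T$ put
$$S=\mathbb E[P_a\mid B],\qquad Q^{(t)}=\mathbb E\big[Q_b\mid B,\ b_{I_1\cup\dots\cup I_t}\big],\qquad \rho_t=\tau^{-1}S^{1/2}Q^{(t)}S^{1/2}.$$
Here $a$ and $b$ agree nowhere, so $\operatorname{tr}(SQ_b)=\tau$. Thus $(\rho_t)$ is a martingale of positive semidefinite matrices of trace one. In particular, the range of $\rho_t$ lies in the range of $\rho_{t-1}$.

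The entropy $-\operatorname{tr}\rho_t\ln\rho_t$ lies in $[0,\ln r]$. By the martingale property the following sum telescopes, and
$$\sum_{t=1}^T\mathbb E\operatorname{tr}\rho_t(\ln\rho_t-\ln\rho_{t-1})\le\ln r .$$

Let $\lambda_i$ and $\kappa_j$ be the eigenvalues of $\rho_t$ and $\rho_{t-1}$. Let $\omega_{ij}$ be the squared inner products of the corresponding orthonormal eigenvectors. The matrix $\omega$ is doubly stochastic. Using $\ln y\ge2(1-y^{-1/2})$, we get
$$\operatorname{tr}\rho_t(\ln\rho_t-\ln\rho_{t-1})=\sum_{i,j}\omega_{ij}\lambda_i\ln\frac{\lambda_i}{\kappa_j}\ge2-2\operatorname{tr}\big(\rho_{t-1}^{1/2}\rho_t^{1/2}\big).$$
We can therefore fix $t$ such that
$$\mathbb E\operatorname{tr}\big(\rho_{t-1}^{1/2}\rho_t^{1/2}\big)\ge1-\frac{\ln r}{2T}. \tag{5}$$
Set $I=I_t$.

For $j\in\{t-1,t\}$, polar decomposition gives $S^{1/2}(Q^{(j)})^{1/2}=(\tau\rho_j)^{1/2}U_j$ with $U_j$ orthogonal. The matrix $F_j=(Q^{(j)})^{1/2}U_j^{\mathsf T}$ depends only on $z$, and satisfies
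$$F_jF_j^{\mathsf T}=Q^{(j)},\qquad S^{1/2}F_j=(\tau\rho_j)^{1/2}.$$
For all $a$ and $z$, define
$$p(a,z)=\operatorname{tr}\big(F_{t-1}^{\mathsf T}P_aF_t\big).$$
This is an inner product of $P_a$ with a matrix depending only on $z$, so its rank is at most $r^2$. By the Cauchy–Schwarz inequality,
$$p(a,z)^2\le\operatorname{tr}\big(P_aQ^{(t)}\big)\operatorname{tr}\big(P_aQ^{(t-1)}\big). \tag{6}$$
Both factors are averages of entries of $M$. This proves (i).

If $a$ is planted on $\emptyset$, then
$$\mathbb E[p\mid z]=\operatorname{tr}\big(F_{t-1}^{\mathsf T}SF_t\big)=\tau\operatorname{tr}\big(\rho_{t-1}^{1/2}\rho_t^{1/2}\big).$$
Together with (5) this proves (ii).

Let $a$ be planted on $K\subseteq I$. The first factor of (6) is the mean of $M(a,b')$, where $b'$ is obtained from $b$ by resampling the groups after $I$ inside the sets $B_i$. Such a $b'$ agrees with $a$ exactly on $K$, so this factor is $h(k)+\eta$.

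In the second factor the group $I$ is resampled too. The number of agreements is then binomial with parameters $k$ and $1/w$. The mean of $h+\eta$ under this law is $\tau-k/w+\binom k2/w^2$. This proves (iii). ∎

### 4.3 A Bounded Polynomial

Let $\alpha_k$ be the mean of $p$ when $a$ is planted on a uniform $k$-element subset of $I$. Put
$$G(\theta)=\sum_{k=0}^{\ell}\binom\ell k\theta^k(1-\theta)^{\ell-k}\alpha_k .$$

**Statement 4.** *$|G(\theta)|\le rm^2$ for all complex $\theta$ with $|\theta|\le1/2$.*

*Proof.* Consider one coordinate. For a complex function $\psi$ on $[2w]$, let $(E_0\psi)(B_i,b_i)$ be the average of $\psi$ outside $B_i$, and let $(E_1\psi)(B_i,b_i)=\psi(b_i)$. We use $L^2$ norms with respect to the uniform distributions.

Both operators preserve constants and means. If $\psi$ has mean zero, then
$$\|E_1\psi\|=\|\psi\|,\qquad\|E_0\psi\|^2=\frac{\|\psi\|^2}{2w-1}.$$
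The second identity is the variance of the mean of $w$ out of $2w$ values, sampled without replacement.

On functions of mean zero, the operator $E_\theta=(1-\theta)E_0+\theta E_1$ therefore has norm at most $\frac32(2w-1)^{-1/2}+\frac12\le1$. It fixes constants and preserves orthogonality to them, so $\|E_\theta\|\le1$. Let $\mathbf E_\theta$ be the tensor product of $E_\theta$ over the coordinates in $I$ and of $E_0$ over the others. Its norm is also at most $1$.

Take a singular value decomposition $p(a,z)=\sum_j\sigma_j\psi_j(a)\chi_j(z)$ with respect to the uniform distributions of $a$ and $z$. By Statement 3(i), it has at most $r^2$ terms and $\sum_j\sigma_j^2\le m^4$. Hence $\sum_j\sigma_j\le rm^2$.

Expanding the tensor product over the subsets $K\subseteq I$ gives
$$G(\theta)=\sum_j\sigma_j\,\mathbb E_z\big[\chi_j(z)\,(\mathbf E_\theta\psi_j)(z)\big].$$
Each expectation has modulus at most $1$. ∎

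### 4.4 The Lower Bound

**Theorem 3.** *For every $\eta\in[0,1/8)$ there is $c>0$ such that, for large $T$, every factorization of the matrix (4) has order $r\ge2^{cT}$.*

*Proof.* We may assume $\ln r\le\delta T/2$. Statement 3 gives
$$\tau-\delta/2\le\alpha_0\le\tau\le\tfrac98,\qquad|\alpha_1|,|\alpha_2|\le\sqrt{\eta\tau}\le\tfrac38,\qquad|\alpha_k|\le\tfrac12(k+2)\Big(\frac kw+2\Big).$$
For the last bound, note that the two factors in Statement 3(iii) are at most $(k+2)^2/2$ and $(k/w+2)^2/2$.

Remove the linear part by setting $\beta_k=\alpha_k-\alpha_0-k(\alpha_1-\alpha_0)$. Then $\beta_0=\beta_1=0$, and
$$\beta_2=\alpha_0-2\alpha_1+\alpha_2\ge\tau-\delta/2-3\sqrt{\eta\tau}=\delta/2. \tag{7}$$
For $k\ge2$,
$$|\beta_k|\le\tfrac12(k+2)\Big(\frac kw+2\Big)+\tfrac98+\tfrac32k\le5k+\frac{k(k-1)}w\le6k(k-1). \tag{8}$$

Define the polynomial $H$ by
$$G(\theta)=\alpha_0+\ell(\alpha_1-\alpha_0)\theta+\theta^2H(\theta).$$
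For $\theta\in(0,1]$, the value $\theta^2H(\theta)$ is the mean of $\beta_k$ when $k$ is binomial with parameters $\ell$ and $\theta$. For this law, $\mathbb E\,k=\ell\theta$ and $\mathbb E\,k(k-1)\le\ell^2\theta^2$.

Let $T$ be large enough that $\ell\ge4w$. From (7) and (8) we obtain
$$H(0)=\tbinom\ell2\beta_2\ge\frac{\delta\ell^2}5,\qquad\Big|H\Big(\frac w\ell\Big)\Big|\le\frac{6\ell^2}w\le\frac{\delta\ell^2}{10},\qquad|H|\le6\ell^2\ \text{ on }[0,1]. \tag{9}$$
So $H$ drops by a constant fraction of its range on an interval of length $w/\ell$. We now show that this is impossible for small $r$.

By Statement 4 and Cauchy's estimate, the coefficient of $\theta^j$ in $H$ has modulus at most $2^{j+2}rm^2$. Let $d=\lceil\log_2(4rm^2)\rceil$, and let $H_d$ be the truncation of $H$ to degree $d$. On $[0,1/4]$,
$$|H-H_d|\le4rm^2\,2^{-d}\le1 .$$

Markov's inequality states that a real polynomial of degree at most $d$, bounded in modulus by $C$ on an interval of length $L$, has derivative at most $2d^2C/L$ in modulus there. Hence $|H_d'|\le8d^2(6\ell^2+1)\le56d^2\ell^2$ on $[0,1/4]$. With (9), this gives
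$$\frac{\delta\ell^2}{10}-1\le H_d(0)-H_d\Big(\frac w\ell\Big)\le56\,d^2\ell w .$$
For large $T$ it follows that $d\ge T\sqrt{\delta/(600w)}$. Since $d=\log_2r+O(\log T)$, the theorem follows. ∎

## 5 Implications for Relaxations

### 5.1 Complete Graphs

The following fact is standard [5, 7, 20].

**Statement 5.** *Let some family of energies be nonnegative on a relaxation $R$, and consider the matrix of their values on all labelings. If $R$ has SDP size $r$, this matrix has a factorization of order $r+1$. If $R$ has LP size $r$, it has nonnegative rank at most $r+1$.*

*Proof.* Write $R=\pi(\{X\succeq0\}\cap\mathcal A)$ with $\pi$ and $\mathcal A$ affine. After passing to the smallest face of the cone containing the feasible set, we may assume that $\mathcal A$ contains a positive definite matrix.

For each energy $f$, semidefinite duality then gives $P_f\succeq0$ and $\lambda_f\ge0$ such that $f(\pi(X))=\operatorname{tr}(P_fX)+\lambda_f$ on $\mathcal A$. For each labeling $x$, choose a feasible $X_x$ with $\pi(X_x)=\phi(x)$. The factors are $P_f\oplus\lambda_f$ and $X_x\oplus1$. In the linear case, Farkas' lemma gives the same representation with nonnegative vectors. ∎

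*Proof of Theorem 1.* Part (a) is Theorem 2.

(b) Fix $\eta'\in(\eta,1/8)$. Suppose that $R$ has SDP size $r$ and gap at most $\eta$ on all of $\mathcal F_n$. Since $\min f_A>0$, we have $f_A\ge-\eta$ on $R$. By (1), $q_A+\eta'\ge0$ on $R$ for large $n$.

Take $w$ as in Section 4.1 for $\eta'$. Let $T=\lfloor(n/2w)^{1/3}\rfloor$ and $m=T^3$, and identify $[m]\times[2w]$ with a subset of $[n]$.

To $a\in[2w]^m$ assign the set $A=\{(i,a_i):i\in[m]\}$. To $b\in[2w]^m$ assign the labeling with $u_{(i,b_i)}=1$ for all $i$ and all other variables $0$. The values of $q_A+\eta'$ on these labelings form the matrix (4) for $\eta'$. Statement 5 and Theorem 3 give $r+1\ge2^{\Omega(N^{1/3})}$.

(c) We use the following theorem of Braun, Fiorini, Pokutta and Steurer [3]. Fix $\varrho\ge1$. Suppose that a nonnegative matrix, indexed by pairs of subsets of an $n$-element set, equals $\varrho$ on disjoint pairs and $\varrho-1$ on pairs with exactly one common element. Then its nonnegative rank is $2^{\Omega(n)}$.

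If all gaps are at most $\gamma$, then $q_A+\gamma+1\ge0$ on $R$. Take the sets $A\supseteq[4]$, and the labelings whose only nonzero variables are among $u_5,\dots,u_n$. Since $h(0)=1$ and $h(1)=0$, we obtain such a matrix on $n-4$ elements, with $\varrho=\gamma+2$. Statement 5 completes the proof.

(d) Add to $\Lambda$ the usual condition that the moment matrix of $(1,x)$ is positive semidefinite. On labelings,
$$q_A+\tfrac18=\tfrac12\Big(\sum_{j\in A_0}u_j-\tfrac32\Big)^2 .$$
Therefore $f_A\ge-1/8$ on this relaxation, while $\min f_A=\varepsilon$. ∎

### 5.2 Grids

The result does not depend on having nodes of high degree. In the next statement, Algorithm 1 also keeps implications between non-adjacent nodes.

**Corollary 1.** *On the grid $[N]\times[N]\times[2]$ there are energies with coefficients $O(N^2)$ for which parts (a)–(c) of Theorem 1 hold. In particular, a relaxation that dominates probing on this grid needs SDP size $2^{\Omega(|\mathcal V|^{1/6})}$ and LP size $2^{\Omega(|\mathcal V|^{1/2})}$.*

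*Proof.* Represent the $i$-th variable of $f_A$ by a tree: row $i$ of the upper layer and column $i$ of the lower layer, joined at position $(i,i)$. These trees partition the grid, and any two of them are adjacent. Put each unary term on one node of its tree, and each pairwise term on one edge between its two trees. Put $5n^2(x_s-x_t)^2$ on every tree edge.

A half-integral point that pays anything on a tree edge pays at least $5n^2/2$. This exceeds the total range of the other terms. In each program used in the proof of Theorem 2, the exhibited solution can be copied along the trees. The copy is feasible and pays nothing on tree edges. So all optimal solutions of these programs have constant node values on each tree.

The proof of Theorem 2 now applies with three conventions:

- an implication between two variables counts as present if it is present between some of their copies;
- equalities inside a tree may also enter $\Phi$;
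- $l$ is defined using the first probe of a copy of each $u_j$ with label $1$.

In the last step, the first such copy of $u_k$ carries the implication (3) to every copy of $v_k$. The two forbidden pairs therefore occur on a common edge, as required. This gives (a).

For (b) and (c), keep the tree terms as a part of $q_A$, and use only labelings that are constant on trees. The resulting matrices are unchanged. ∎

### 5.3 Dead-End Pairs

Shekhovtsov and Hlaváč [18] expected dead-end elimination [4] to fit their framework. For single labels this was confirmed in [16]. The pair criterion [6] forbids a label pair on an edge if replacing it by some fixed other pair lowers the energy for all values of the remaining variables.

**Corollary 2.** *Parts (b) and (c) of Theorem 1 also hold for a family of energies on the complete graph with $N=n+1$ nodes that one round of pair elimination, followed by roof duality, solves completely.*

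*Proof.* Take the energies $q_A+\varepsilon\sum_{j=0}^n(j+1)u_j$. For $j\in A$, replace $(u_0,u_j)=(0,1)$ or $(1,1)$ by $(1,0)$. The first replacement leaves $q_A$ unchanged. The second changes it by $h(k-1)-h(k)=2-k\le0$, where $k\ge2$ is the number of ones in $A_0$. Both strictly decrease the perturbation.

Both pairs with $u_j=1$ are therefore forbidden, which fixes $u_j=0$ for all $j\in A$. The remaining energy is unary and has a unique minimizer. The perturbation obeys the bound (1), so the proofs of (b) and (c) apply. ∎

## 6 Conclusion

The comparison theorems of [16–18] show that a wide class of partial optimality methods never improves the bound of a tractable relaxation. We have shown that this fails once a method stores conclusions about pairs of nodes, as probing and pair elimination do. Already with two labels, these methods solve energies on which every small cost-independent LP or SDP relaxation has a gap.

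The results have two limits. They do not cover cutting plane methods that choose their inequalities after seeing the costs. Also, the gaps in Theorem 1 are measured against the largest coefficient, and they are small compared with the total weight. It remains open whether probing can beat every polynomial-size relaxation by a constant fraction of the total weight. It is also open whether the exponent $1/3$ can be raised.
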